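# First-Order Methods for Market Equilibrium on a Rating Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected gradient (PG) converges linearly on the convex programs of Fisher markets, but the known rates contain an unevaluated Hoffman constant. We ask how many iterations PG needs when valuations come from a fixed finite scale, such as one to five stars. The answer is number-theoretic. Consider linear utilities, equal budgets, at most $N$ buyers and goods, and ratings in $\{1,\dots,k\}$ with $k\ge4$. We prove matching upper and lower bounds of the form $N^2/\delta+N^3\log(1/\epsilon)$, where $\delta$ measures how close a product of $\Theta(N)$ ratios of ratings can come to $1$ without equaling it. By Baker's theorem on linear forms in logarithms, PG needs only polynomially many iterations on every fixed scale of algebraic numbers, even when the Hoffman constant is exponential. For $k$ stars, the degree of the polynomial is exactly $2$ plus the linear independence exponent of the logarithms of the primes up to $k$. Under quasi-linear utilities, the same quantity governs both PG and Proportional Response. Under Leontief utilities, two ratings already force exponentially many iterations.

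## 1 Introduction

Competitive equilibrium from equal incomes divides goods by giving all participants the same artificial budget and computing an equilibrium of the resulting Fisher market. In large applications such as recommender systems, this is done with first-order methods, and preferences are often reported as ratings. Gao and Kroer [11] proved that PG converges linearly under linear, quasi-linear (QL) and Leontief utilities. Their rates are stated through Hoffman constants, so they do not say how the iteration count grows with the market. We ask: *is PG a polynomial-time method on a fixed rating scale, and if so, of what degree?* All proofs are in the appendix.

**Market equilibrium.** There are $n$ buyers with budgets $B_i>0$ and $m$ goods in unit supply. The valuation matrix $v\ge0$ has no zero row or column. The set $\mathcal X$ of allocations consists of the nonnegative $n\times m$ matrices with unit column sums. Under linear utilities $u_i=\langle v_i,x_i\rangle$, the equilibrium prices $p^*$ and utilities $u^*$ are unique, and $u_i^*\ge\underline u_i:=B_i\|v_i\|_1/\|B\|_1$. By [11, §3], the equilibrium allocations are the minimizers of the smoothed Eisenberg–Gale program
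$$\min_{x\in\mathcal X}\ f(x)=\sum_i\tilde h_i(\langle v_i,x_i\rangle).\tag{1}$$
Here $\tilde h_i(u)=-B_i\log u$ for $u\ge\underline u_i$, continued below $\underline u_i$ by its second-order Taylor polynomial.

**First-order methods.** PG is the iteration $x^{t+1}=\Pi_{\mathcal X}(x^t-\gamma_t\nabla f(x^t))$. Call a stepsize $\gamma_t>0$ *admissible* if
$$f(x^{t+1})\le f(x^t)+\langle\nabla f(x^t),x^{t+1}-x^t\rangle+\|x^{t+1}-x^t\|^2/(2\gamma_t).$$
The *default stepsize* of [11] for (1) is
$$\bar\gamma=\big(\max_iB_i/\underline u_i^2\cdot\max_i\|v_i\|^2\big)^{-1}.$$
It is admissible. So are the steps of the linesearch in [11], which lie between a constant multiple of $\min\{\bar\gamma,\Gamma\}$ and a cap $\Gamma$.

Later linear rates for block-coordinate methods also use a Hoffman constant [14]. Chen, Jiang and So [6] recover exact prices once the error is below a bang-per-buck gap. For linear programs, Lu and Yang [13] replace the global Hoffman constant by a two-stage analysis based on distance to degeneracy. Our bounds also have two stages. However, gaps of these kinds depend on the budgets and can be arbitrarily small on a fixed scale.

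Polynomial linear rates are known for decomposable submodular minimization [15] and totally unimodular linear programs [12]. An outer loop that fixes variables gives rates in terms of circuit imbalances [8]. Linear Fisher markets have strongly polynomial combinatorial algorithms [16]; our subject is the complexity of the unmodified first-order methods.

Two of our ingredients have precedents elsewhere. The cheapest residual cycle controls belief propagation for min-cost flow [10], and Baker's theorem has been used to compare products of powers of integers [9].

**Rating scales.** A *scale* is a finite set $S\subset[0,\infty)$ with at least two positive elements. It is *positive* if $0\notin S$. An *$S$-market* has all $v_{ij}\in S$. Define
$$\delta_S(K)=\min\{1-G:\ G<1\text{ is a product of at most }K\text{ ratios of positive elements of }S\},$$
$$\omega(S)=\limsup_{K\to\infty}\frac{\log(1/\delta_S(K))}{\log K}.$$
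The logarithms of these ratios generate a free abelian group. Let $\lambda_1,\dots,\lambda_r$ be a basis of it. For $S=\{1,\dots,k\}$ we may take the logarithms of the $\pi(k)$ primes up to $k$. The following facts are classical.

**Lemma 1.**
1. $\omega(S)$ is the *linear independence exponent* of the basis: the infimum of the $w\ge0$ for which $\|z\|_\infty^{w}\,|\sum_lz_l\lambda_l|$ is bounded away from $0$ over $z\in\mathbb Z^r\setminus\{0\}$. If $r=2$, then $\omega(S)=\mu(\lambda_1/\lambda_2)-1$, where $\mu$ is the irrationality exponent.
2. $\delta_S(K)=O(K^{1-r})$.
3. If the elements of $S$ are algebraic, then $\omega(S)<\infty$.

**Summary of contributions.** For linear utilities we prove an explicit error bound in which the arithmetic of $v$ affects only a burn-in period (Theorem 1). It makes PG polynomial on every algebraic scale (Corollary 1), which no estimate of the Hoffman constant could show (Proposition 1). We then prove matching lower bounds (Theorem 2) and obtain the exact worst-case exponent (Theorem 3). Theorems 4 and 5 treat PG and Proportional Response under QL utilities. Theorem 6 gives an exponential lower bound under Leontief utilities.

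**Notation.** Unsubscripted norms are Euclidean. For the program under discussion, $g(x)$ is the objective value at $x$ minus the optimal value. We write $d_q(x)$ for the $\ell_q$ distance to the optimal set, and $d=d_2$. Let $\Sigma_t=\sum_{\tau<t}\gamma_\tau$ and $p_{\min}=\min_jp_j^*$. Let $V$ be the ratio of the largest valuation to the smallest positive one. Constants $c,C>0$ depend only on $S$.

## 2 Convergence of PG under a two-term error bound

In this section $f$ is any differentiable convex function and $\mathcal X$ is any compact convex set. An admissible step satisfies the standard inequality [3, Theorem 10.16]
$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2+2\gamma_t\big(f(y)-f(x^{t+1})\big)\qquad\text{for all }y\in\mathcal X.\tag{2}$$
Taking $y$ optimal gives an upper bound.

**Lemma 2.** Suppose $d(x)\le\sqrt{\kappa_1g(x)}+\kappa_2g(x)$ on $\mathcal X$, and $d(x^0)\le R$. If the stepsizes are admissible and at least $\gamma$, then for $0<\epsilon<R$ we have $d(x^t)\le\epsilon$ whenever
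$$t\ge\frac{3\kappa_2R}{\gamma}+\Big(\frac{6\kappa_1}{\gamma}+1\Big)\Big\lceil\log_2\frac R\epsilon\Big\rceil.$$

Taking $y$ nearly optimal in value, but far from the optimal set, gives a lower bound.

**Lemma 3.** For admissible stepsizes and any $y\in\mathcal X$,
$$d(x^t)\ge d(y)-\sqrt{\|x^0-y\|^2+2g(y)\Sigma_t}.$$

Inequality (2) also gives $g(x^{t+1})\le d(x^t)^2/(2\gamma_t)$. Hence upper bounds on distances carry over to objective values.

## 3 Linear utilities

A *cycle* consists of distinct buyers $i_1,\dots,i_\ell$ and distinct goods $j_1,\dots,j_\ell$, with $\ell\ge2$ and all $v_{i_lj_l}>0$. Its *gain* is $\prod_lv_{i_{l+1}j_l}/v_{i_lj_l}$, where $i_{\ell+1}=i_1$. Let $\delta(v)$ be the minimum of $1-G$ over all gains $G<1$, or $1$ if there is no such gain. This quantity does not involve the budgets. In an $S$-market, $\delta(v)\ge\delta_S(n)$.

**Theorem 1.** In every linear market, program (1) satisfies
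$$d(x)\le\frac{\sqrt{2n}}{p_{\min}}\Big(\sqrt{\|B\|_1\,g(x)}+\frac{2g(x)}{\delta(v)}\Big),\qquad x\in\mathcal X.\tag{3}$$
For $\epsilon\le1$, PG with admissible stepsizes of at least $\gamma$ therefore has $d(x^t)\le\epsilon$ whenever
$$t\ge\frac{12\sqrt{nm}}{\gamma\,p_{\min}\,\delta(v)}+\Big(\frac{12n\|B\|_1}{\gamma\,p_{\min}^2}+1\Big)\Big\lceil\log_2\frac{\sqrt{2m}}\epsilon\Big\rceil.$$
For unit budgets, $v>0$ and $\gamma=\bar\gamma$, this bound is $O\big(V^3n^{3/2}m^{1/2}/\delta(v)+V^4n^2m\log(2m/\epsilon)\big)$.

**Corollary 1.** Fix a scale $S$ of algebraic numbers, possibly containing $0$. On $S$-markets, PG reaches $d(x^t)\le\epsilon$ within
$$\mathrm{poly}\big(n,\,m,\,\max_iB_i/\min_iB_i\big)\cdot\log(2/\epsilon)$$
iterations. This holds for the default stepsize and for the linesearch with any cap $\Gamma\ge\bar\gamma$.

For comparison, let $A$ map allocations to utility vectors. The Hoffman constant of [11] is the least $H$ such that, for all $x\in\mathcal X$ and $u\in A\mathcal X$, some allocation with utilities $u$ lies within $H\|Ax-u\|$ of $x$. The iteration bound of [11, Theorem 5] grows like $H^2$.

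**Proposition 1.** For every $n\ge3$ there is a $\{0,1,2\}$-market with $m=n$ and $H\ge2^{n-1}$.

**Lower bounds.** Write $S=\{s_0<s_1<\dots<s_k\}$. Call $S$ *regular* if $k\ge2$ and the following two conditions hold:

- the ratios $s_{l+1}/s_l$ with $l\ge1$ generate, multiplicatively, all ratios of positive elements of $S$;
- the largest of these ratios, $\rho$, satisfies $\rho^2s_0<s_2$.

Every scale containing $0$ is regular. So is every star scale $\{1,2,3,4,\dots\}$, since $2=\frac32\cdot\frac43$ and $(3/2)^2<3$.

**Theorem 2.** All markets below have unit budgets.
1. Let $S$ be regular. For every integer $K\ge1$ there is an $S$-market with $K\le n\le m\le CK$ and the following property. From the uniform allocation, PG with any admissible stepsizes has $d(x^t)\ge\sqrt m/4$ as long as $\Sigma_t\le m/(C\delta_S(K))$.
2. Let $S$ be positive. For all large $n$ there are an $S$-market with $m=n-1$ and a starting point such that PG with the default stepsize has $d(x^t)\ge n^{-1/2}(1-\pi^2/n^3)^t$ for all $t$.
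3. For all large $n$ there is a market with $m=O(n)$ and positive integer valuations of size $O(n\log n)$ for which the conclusion of part 1 holds as long as $\Sigma_t\le3^n$.

In parts 1 and 3, a constant fraction of the total supply is misallocated relative to every equilibrium. Part 3 shows that PG is not even pseudo-polynomial if the scale may grow, including under linesearch with a polynomial cap. The objective stalls too: for positive $S$, inequality (3) forces $g(x^t)\ge c\min\{1/n,\delta_S(n)\}$ during the period in part 1.

**The exact exponent.** Let $T_S(N,\epsilon)$ be the largest number of iterations that PG with the default stepsize needs to reach $d(x^t)\le\epsilon$. The maximum is over all $S$-markets with unit budgets and $n,m\le N$, and over all starting points.

**Theorem 3.** Let $S$ be positive and regular. For all large $N$ and all $\epsilon\le1/N$,
$$c\Big(\frac{N^2}{\delta_S(cN)}+N^3\log\frac1\epsilon\Big)\le T_S(N,\epsilon)\le C\Big(\frac{N^2}{\delta_S(N)}+N^3\log\frac1\epsilon\Big).$$
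Consequently,
$$\limsup_{N\to\infty}\frac{\log T_S(N,1/N)}{\log N}=\max\{3,\ 2+\omega(S)\}.$$
The upper bound and the lower bound $cN^3\log(1/\epsilon)$ do not require regularity.

Together with Lemma 1, this gives the following values.

| Scale | Exponent of PG | Range |
|---|---|---|
| $\{1,2\}$ | $3$ | |
| $\{1,2,3,4\}$ | $1+\mu(\log_23)$ | between $3$ and $6.12$ |
| $\{1,\dots,5\}$ | $2+\omega(S)$ | between $4$ and $17.28$ |
| $\{1,\dots,k\}$, $k\ge4$ | $2+\omega(S)$ | finite, and at least $\pi(k)+1$ |
| $\{1,\,2,\,2^{19/12},\,4,\,2^{28/12}\}$ | $3$ | |
| $\{1,\,4,\,2^{2+\xi},\,8\}$, $\xi\in(0,1)$ irrational | $1+\mu(\xi)$ | every value in $[3,\infty]$ occurs |

The numerical upper bounds use the linear independence measures $4.12$ for $(1,\log2,\log3)$ [18] and $15.28$ for $(1,\log2,\log3,\log5)$ [17]. A recent preprint [7] reports irrationality exponent $2$ for quotients of logarithms such as $\log_23$. That would make the four-star exponent exactly $3$, but we do not rely on it.

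The fifth row is the five-star scale rounded to twelve-tone equal temperament. No rating moves by more than $1\%$, yet the exponent falls from at least $4$ to $3$. Theorem 3 also shows that the number theory in Corollary 1 cannot be avoided. Any polynomial bound for PG on $k\ge4$ stars implies a Baker-type inequality for the primes up to $k$.

## 4 Quasi-linear utilities

Assume $v>0$. Treat unspent money as a column $0$ with $v_{i0}=1$ and fixed price $p_0=1$. Let $\hat v$ be the enlarged valuation matrix. Column $0$ contributes a factor $1$ to any gain, so $\delta(\hat v)\ge\delta_S(n)$ in an $S$-market. The QL-Shmyrev program of [11, §4] is
$$\min\ -\sum_i\sum_{j\ge1}(1+\log v_{ij})b_{ij}+\sum_{j\ge1}h_j(p_j(b))\quad\text{s.t. } b\ge0,\ \ \sum_{j\ge0}b_{ij}=B_i,\tag{4}$$
where $p_j(b)=\sum_ib_{ij}$ and $h_j(p)=p\log p$. Its minimizers are the equilibrium bids, and they share the same prices $p^*>0$. For PG, each $h_j$ is continued quadratically outside an interval containing $p_j^*$, which does not change the minimizers.

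**Theorem 4.** With either version of $h_j$, and for $q\in\{1,2\}$,
$$d_q(b)\le(2n)^{1/q}\Big(2\sqrt{\|B\|_1\,g(b)}+\frac{g(b)}{\delta(\hat v)}\Big).\tag{5}$$
For unit budgets and $\epsilon\le1$, PG with admissible stepsizes of at least $\gamma$ has $d(b^t)\le\epsilon$ whenever
$$t\ge\frac{6n}{\gamma\,\delta(\hat v)}+\Big(\frac{48n^2}\gamma+1\Big)\Big\lceil\log_2\frac{\sqrt{2n}}\epsilon\Big\rceil.$$
Conversely, let $S$ be positive and regular. On the markets of Theorem 2(1), PG from uniform bids with admissible stepsizes has $d(b^t)\ge c\sqrt n$ as long as $\Sigma_t\le cn/\delta_S(K)$.

**Remark.** In [11, Theorems 3 and 6] the Hoffman constant is printed without the linear term of the objective. It should include that term, as in the underlying lemma of [4]. This is where the arithmetic of $v$ enters those bounds.

**Proportional Response.** These dynamics [5, 11] start from $b^0_{ij}=B_i/(m+1)$. Each buyer then splits the budget so that $b_{ij}^{t+1}\propto b_{ij}^tv_{ij}/p_j^t$ for $j\ge0$. By [11, Theorem 7], with $h_j(p)=p\log p$,
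$$g(b^t)\le\|B\|_1\log(m+1)/t.\tag{6}$$
This rate is independent of the valuations. The time until the bids approach equilibrium is not. Let $R_S(N)$ be the least $t_0$ such that $d_1(b^t)\le n/4$ for all $t\ge t_0$, on all $S$-markets with unit budgets and $n,m\le N$.

**Theorem 5.** For every positive scale, $R_S(N)=O\big((N^2+N/\delta_S(N))\log N\big)$. If $S$ is also regular and $\omega(S)>1$, then
$$\limsup_{N\to\infty}\frac{\log R_S(N)}{\log N}=1+\omega(S).$$
In particular, this holds for $\{1,\dots,k\}$ with $k\ge5$.

## 5 Leontief utilities

Let buyer $i$ have a unit budget and utility $\min_jx_{ij}/a_{ij}$. The equilibrium prices minimize
$$-\sum_i\log\langle a_i,p\rangle\quad\text{over }\{p\ge0:\|p\|_1=n\}\tag{7}$$
by [11, §5]. If all $a_{ij}\in\{1,2\}$ and $n\ge2$, the quadratic continuation used there is never active. Here a fixed scale does not help.

**Theorem 6.** For every $k\ge1$ there is a market with $n=8k$, $m=4k+4$ and all $a_{ij}\in\{1,2\}$ that has the following property. From uniform prices, PG for (7) with any admissible stepsizes has $d(p^t)\ge n/10$ as long as $\Sigma_t\le4^kn^2/200$.

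## 6 Conclusions

On a positive regular scale, the worst-case cost of PG under linear utilities is the sum of two terms. The term $N^3\log(1/\epsilon)$ is the time needed to spread an imbalance along a path. The term $N^2/\delta_S$ is the time needed to move goods around a cycle of almost neutral trades, and it is set by Diophantine approximation. The exact exponent concerns the default stepsize. For linesearch, our lower bounds control the sum of the stepsizes, so they leave open what a linesearch without a cap can achieve.

## A Preliminaries

### A.1 Proof of Lemma 1

Up to constant factors, $\delta_S(K)$ is the smallest positive sum of at most $K$ log-ratios. Such a sum has coordinates $O(K)$ in the basis. Conversely, $\sum_lz_l\lambda_l$ is a sum of $O(\|z\|_\infty)$ log-ratios. This proves part 1.

For part 2, take $r$ independent log-ratios. Their combinations with integer coefficients in $[0,K/r]$ are $\Omega(K^r)$ distinct points in an interval of length $O(K)$. Subtract the two closest.

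Part 3 follows from Baker's theorem in this form [2]. For fixed positive algebraic $\alpha_1,\dots,\alpha_r$ there is a $C$ such that every nonzero $\sum_lz_l\log\alpha_l$ with $z\in\mathbb Z^r$ has absolute value at least $\max\{2,\|z\|_\infty\}^{-C}$. ∎

### A.2 Proofs of Lemmas 2 and 3

By (2), $d(x^{t+1})^2\le d(x^t)^2-2\gamma g(x^{t+1})$. The hypothesis of Lemma 2 gives $g\ge\min\{d^2/(4\kappa_1),\,d/(2\kappa_2)\}$.

Suppose $d(x^t)\le R'$. Each further step that ends with $d>R'/2$ lowers $d^2$ by at least $\gamma\min\{R'^2/(8\kappa_1),\,R'/(2\kappa_2)\}$. These decreases total at most $3R'^2/4$. Hence $d\le R'/2$ after at most $1+(6\kappa_1+\frac32\kappa_2R')/\gamma$ steps. Summing over $R'=R,R/2,\dots$ proves Lemma 2.

Summing (2) gives $\|x^t-y\|^2\le\|x^0-y\|^2+2g(y)\Sigma_t$. Lemma 3 follows because $d$ is $1$-Lipschitz. ∎

### A.3 A proximity lemma

**Lemma 4.** Let $\beta_i,p_j>0$ satisfy $w_{ij}:=\beta_iv_{ij}/p_j\le1$, and call a pair *tight* if $w_{ij}=1$. Let $F$ be the set of nonnegative matrices that are supported on tight pairs and have prescribed row and column sums. Assume $F\ne\emptyset$.

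Given $b\ge0$, let $E$ be the total absolute error of its row and column sums, and let $W=\sum_{ij}b_{ij}(1-w_{ij})$. Then some $b^*\in F$ satisfies
$$\|b-b^*\|_q\le(2n)^{1/q}\big(E/2+W/\delta(v)\big),\qquad q=1,2.$$

*Proof.* Choose $b^*\in F$ closest to $b$ in $\ell_1$. View $b-b^*$ as a flow, directed from $i$ to $j$ on positive entries and from $j$ to $i$ on negative entries. By flow decomposition [1, Theorem 3.5],
$$b-b^*=\sum_P\theta_P\chi_P,\qquad\theta_P>0.$$
Each $\chi_P$ is the signed incidence vector of a simple path or cycle, and its signs agree with those of $b-b^*$. The path weights sum to $E/2$. Each $\chi_P$ has at most $2n$ nonzero entries. It therefore suffices to show that the cycle weights sum to at most $W/\delta(v)$.

Let $P$ be one of the cycles, and let $P^+$ be its set of positive edges. Its negative edges lie in the support of $b^*$, so they are tight. The factors $\beta_i$ and $p_j$ cancel around the cycle, so $\prod_{P^+}w_{ij}$ is the gain of a cycle of $v$.

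If this gain were $1$, all edges of $P$ would be tight. Then $b^*+\theta_P\chi_P$ would lie in $F$ and be closer to $b$, a contradiction. Hence
$$\sum_{P^+}(1-w_{ij})\ge1-\prod_{P^+}w_{ij}\ge\delta(v).$$
Multiply by $\theta_P$ and sum over the cycles. The total weight through a positive edge $(i,j)$ is at most $b_{ij}$, so the left side sums to at most $W$. ∎

We also use the following consequence of Cauchy–Schwarz. If $y\ge0$ and $y'>0$ each have entries summing to at most $\|B\|_1$, then
$$D\ge\sum_l\frac{(y_l-y_l')^2}{2\max\{y_l,y_l'\}}\quad\Longrightarrow\quad\|y-y'\|_1\le2\sqrt{\|B\|_1D}.\tag{8}$$

## B Linear utilities

### B.1 Proofs of Theorem 1 and Corollary 1

Let $\beta_i=B_i/u_i^*$. At an optimum the gradient of $f$ is $(-\beta_iv_{ij})$. Thus $p_j^*=\max_i\beta_iv_{ij}$, optimal allocations use only tight pairs, and $\sum_jp_j^*=\|B\|_1$. Under the change of variables $b_{ij}=p_j^*x_{ij}$, the optimal set becomes the set $F$ of Lemma 4 with row sums $B$ and column sums $p^*$.

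Let $x\in\mathcal X$ have utilities $u$. The first-order term of $g(x)$ at an optimum is $\|B\|_1-\sum_i\beta_iu_i=W\ge0$. So $g(x)=W+\sum_iD_i$, where
$$D_i=\tilde h_i(u_i)-\tilde h_i(u_i^*)+\beta_i(u_i-u_i^*).$$
Put $z=u_i/u_i^*$. If $z\le1$, then $D_i\ge B_i(z-1)^2/2$, because $\tilde h_i''\ge B_i/(u_i^*)^2$ below $u_i^*$. If $z\ge1$, then $D_i=B_i(z-1-\log z)\ge B_i(z-1)^2/(2z)$. In both cases
$$D_i\ge\frac{(\beta_iu_i-B_i)^2}{2\max\{\beta_iu_i,B_i\}}.$$
By (8), $\sum_i|\beta_iu_i-B_i|\le2\sqrt{\|B\|_1g(x)}$.

The column sums of $b$ are exact, and row $i$ sums to $\beta_iu_i+\sum_jb_{ij}(1-w_{ij})$. Hence $E\le2\sqrt{\|B\|_1g(x)}+W$. Since $W\le g(x)$ and $\delta(v)\le1$, Lemma 4 gives (3). The iteration bound is Lemma 2 with $R=\sqrt{2m}$.

For unit budgets,
$$\bar\gamma=\frac{\min_i\|v_i\|_1^2}{n^2\max_i\|v_i\|^2}\le\frac m{n^2}.\tag{9}$$
If also $v>0$, then $\bar\gamma\ge m/(Vn)^2$. All prices are then within a factor $V$ of each other, so $p_{\min}\ge n/(Vm)$. This gives the last claim of Theorem 1.

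In general, $\beta_i\ge B_i/\|v_i\|_1$ gives $p_{\min}\ge\min_iB_i/(Vm)$. Also $1/\bar\gamma\le V^2m\|B\|_1^2/\min_iB_i$. Corollary 1 now follows from Lemma 1(3). ∎

### B.2 Proof of Proposition 1

Number the goods $0,\dots,n-1$. Buyers $1$ and $2$ value good $0$ at $1$. For $l\ge1$, good $l$ is worth $2$ to buyer $l$ and $1$ to buyer $l+1$. All other values are $0$.

Let $x$ give good $0$ to buyer $1$, good $1$ to buyer $2$, and each good $l\ge2$ to buyer $l$. Let $x'$ give good $0$ to buyer $2$. For each $l\ge1$, let $x'$ give a share $2^{-l}$ of good $l$ to buyer $l+1$ and the rest to buyer $l$.

The two utility vectors differ only for buyer $n$, and by $2^{1-n}$. The allocation $x'$ maximizes $\sum_i2^iu_i$, and every maximizer gives all of good $0$ to buyer $2$. So every allocation with utilities $Ax'$ is at distance at least $1$ from $x$. ∎

### B.3 Ring markets

Let $n\ge3$. Suppose that positive ratings $a_l,a_l'$ for $1\le l\le n$, a rating $s_0\ge0$, and numbers $\rho,s,\bar s$ satisfy
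$$\frac1\rho\le\frac{a_l'}{a_l}\le\rho,\qquad s\le\max\{a_l,a_l'\}\le\bar s,\qquad\rho^2s_0<s,\qquad\frac1\rho\le G:=\prod_l\frac{a_l'}{a_l}<1.\tag{10}$$
Put $\zeta=\log(1/G)$ and $\eta=1/100$. We build a market with unit budgets around a cycle of gain $G$.

**Valuations.** Reorder the pairs so that all partial products of the factors $a_l'/a_l$ lie in $[1/\rho,\rho]$. To do so, pick a factor at most $1$ when the current product is at least $1$, and a factor at least $1$ otherwise. If the required kind runs out, the remaining partial products move monotonically to $G$.

There will be $m_l$ identical goods of *type* $l$. Buyer $l$ rates them $a_l$, buyer $l+1$ rates them $a_l'$, and all others rate them $s_0$. Here buyer $n+1$ means buyer $1$. We call the first two kinds of pairs *ring pairs*.

**Prices and multiplicities.** For $\tau>0$ and $1\le l\le n+1$, let $\beta_l=\tau\prod_{i<l}a_i/a_i'\in[\tau/\rho,\tau\rho]$. The number $\beta_{n+1}=\beta_1/G$ is auxiliary. Give each good of type $l$ the price
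$$p_l=\beta_la_l=\beta_{l+1}a_l'\in[\tau s/\rho,\ \tau\rho\bar s].$$
Start with $\tau=\eta/(\rho\max\{1,\bar s\})$, so that all $p_l,\beta_l\le\eta$. Write $\theta_l=\sum_{i\le l}m_ip_i-l$. Choose the integers $m_l$ in turn so that $\theta_l\in[0,\eta)$ for $l<n$ and $\theta_n\in(-\eta,0]$. Then
$$1\le m_l\le2\rho^2\max\{1,\bar s\}/(\eta s).\tag{11}$$
Now increase $\tau$ until $\theta_n=0$. Each partial sum $\sum_{i\le l}m_ip_i$ grows by less than $\eta$. We end with
$$\theta_0=\theta_n=0,\qquad0\le\theta_l\le2\eta,\qquad\beta_l\le2\eta,$$
$$P_l:=m_lp_l=1+\theta_l-\theta_{l-1}\in[0.98,1.02].$$

**Equilibria.** Consider the ratios $w_{ij}=\beta_iv_{ij}/p_j$. They equal $1$ on ring pairs, except that $w_{ij}=G$ for buyer $1$ and type $n$. Off the ring they are at most $\rho^2s_0/s<1$.

For $0\le z\le0.98$, define bids $b(z)$ as follows. On type $l$, buyer $l$ spends $1-\theta_{l-1}-z$ and buyer $l+1$ spends $\theta_l+z$, each evenly over the copies. Every buyer spends $1$, and every good receives its price.

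The bids $b(0)$ use only tight pairs, so they form an equilibrium with prices $p$. The tight pairs between buyers and types form a path, on which row and column sums determine the flow. Hence in every equilibrium, each buyer spends the same total on each type as in $b(0)$.

**Lemma 5.** On a ring market, PG for (1) from the uniform allocation with admissible stepsizes has $d(x^t)\ge\sqrt m/4$ as long as $\Sigma_t\le m/(10\zeta)$.

*Proof.* Let $z=0.98$ and $y_{ij}=b_{ij}(z)/p_j$. Under $y$, all buyers except buyer $1$ get their equilibrium utility. Buyer $1$ gets a fraction $1-z+zG\ge G$ of it. Since $\tilde h_1\le-\log$, with equality at $u_1^*$, we have $g(y)\le\zeta$.

Compare $y$ with any equilibrium. For each type $l$, the total holdings of buyers $l$ and $l+1$ both differ by $m_lz/P_l$. Cauchy–Schwarz gives $d(y)^2\ge\sum_l2m_l(z/P_l)^2$, so $d(y)\ge1.35\sqrt m$.

Also $\|x^0-y\|^2=\|y\|^2-m/n\le m$. By Lemma 3, $d(x^t)\ge(1.35-\sqrt{1.2})\sqrt m\ge\sqrt m/4$. ∎

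### B.4 Proofs of Theorems 2 and 3

**Theorem 2, part 1.** Let $G=1-\delta_S(K)$, so that $G\ge s_1/s_2\ge1/\rho$. By regularity, there is an integer constant $C_1\ge3$ such that $G$ is a product of at most $C_1K$ factors $(s_{l+1}/s_l)^{\pm1}$ with $l\ge1$. Pad with factors $s_k/s_k$ to get exactly $n=C_1K$ factors.

Then (10) holds with $s=s_2$ and $\bar s=s_k$. By (11), $n\le m\le CK$. Also $\zeta\le(1-G)/G\le\rho\,\delta_S(K)$. Apply Lemma 5.

**Part 2.** Scaling $v$ does not change the iterates, so assume $\max S=1$. For $1\le l<n$, buyers $l$ and $l+1$ rate good $l$ at $1$, and all others rate it $s_0<1$.

Let $e=(e_0,\dots,e_n)$ satisfy $e_0=e_n=0$ and $\|e\|_\infty\le1/n$. Let $x(e)\in\mathcal X$ give a share $l/n+e_l$ of good $l$ to buyer $l+1$ and the rest to buyer $l$. Its utilities are $u_l=1-1/n+e_{l-1}-e_l$. At $e=0$ all utilities are equal and the tight pairs form a path. Thus $x(0)$ is the unique equilibrium, and $d(x(e))=\sqrt2\|e\|$.

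For large $n$ we have $u_l>\underline u_l$, $2u_lu_{l+1}\ge1$, and $s_0/u_i<1/u_l$ for all $i,l$. For $1\le l<n$, define
$$e_l^+=e_l+\frac{\bar\gamma}2\Big(\frac1{u_{l+1}}-\frac1{u_l}\Big)=e_l+\nu_l(e_{l-1}-2e_l+e_{l+1}),\qquad\nu_l=\frac{\bar\gamma}{2u_lu_{l+1}}.$$
By (9), $\nu_l\le1/n$. So $e_l^+$ is a convex combination of $e_{l-1},e_l,e_{l+1}$, and $\|e^+\|_\infty\le1/n$.

Take column $l$ of $x(e)-\bar\gamma\nabla f(x(e))$, subtract $\frac{\bar\gamma}2(1/u_l+1/u_{l+1})$ from every entry, and take positive parts. The result is column $l$ of $x(e^+)$, which sums to $1$. This is the optimality condition for projection onto the simplex, so PG maps $x(e)$ to $x(e^+)$.

Start from $e_l^0=\frac1n\sin(\pi l/n)$, for which $d(x^0)=n^{-1/2}$. The second difference of $e^0$ at $l$ is $-(2-2\cos(\pi/n))e_l^0\ge-(\pi^2/n^2)e_l^0$. The weights in each update are nonnegative, so induction gives $e_l^t\ge(1-\pi^2/n^3)^te_l^0$.

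**Part 3.** By the prime number theorem, some $k=O(n\log n)$ has at least $2n$ primes in $(k/2,k]$. Fix $2n$ of them. The $\binom{2n}n$ products of $n$ distinct ones are all different, and their logarithms lie in an interval of length at most $n$.

For large $n$, two of these products therefore have a ratio $G<1$ with $\zeta\le3^{-n}$. Use their prime factors as the $a_l'$ and $a_l$. Then (10) holds with $\rho=2$, $s=k/2$, $\bar s=k$ and $s_0=1$. By (11), $m=O(n)$. Apply Lemma 5. ∎

**Theorem 3.** The upper bound follows from Theorem 1 and $\delta(v)\ge\delta_S(N)$. Theorem 2(1) with $K=\lfloor N/C\rfloor$, together with (9), gives $T_S(N,\epsilon)\ge K^2/(C\delta_S(K))$. Theorem 2(2) with $n=N$ gives $T_S(N,\epsilon)\ge cN^3\log(N^{-1/2}/\epsilon)$, and $N^{-1/2}/\epsilon\ge\epsilon^{-1/2}$. Averaging the two lower bounds gives the stated one. The formula for the exponent follows from the definition of $\omega(S)$. ∎

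## C QL utilities

### C.1 Proof of Theorem 4

Let $\beta_i=\min_{j\ge0}p_j^*/v_{ij}$ and $w_{ij}=\beta_iv_{ij}/p_j^*$, where $p_0^*=1$. At an optimum, the partial derivative of (4) in $b_{ij}$ is $\log\beta_i+\log(1/w_{ij})$, also for $j=0$. Hence
$$g(b)=\sum_{ij}b_{ij}\log(1/w_{ij})+D,\tag{12}$$
where $D$ is the Bregman divergence of $\sum_jh_j$ between $p(b)$ and $p^*$. The optimal set is therefore the set $F$ of Lemma 4 for $\hat v$. Its row sums are $B$, and its column sums are $p_j^*$ for $j\ge1$ and $\|B\|_1-\sum_{j\ge1}p_j^*$ for $j=0$.

Between $p_j(b)$ and $p_j^*$, both versions of $h_j$ satisfy $h_j''\ge1/\max\{p_j(b),p_j^*\}$. By (8),
$$\sum_{j\ge1}|p_j(b)-p_j^*|\le2\sqrt{\|B\|_1g(b)}.\tag{13}$$
The error in column $0$ obeys the same bound, and the row sums are exact. So $E\le4\sqrt{\|B\|_1g(b)}$. By (12), $W\le g(b)$. Lemma 4 now gives (5), and Lemma 2 with $R=\sqrt{2n}$ gives the iteration bound.

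In a ring market, $w_{i0}=\beta_i\le2\eta<1$. So $b(0)$ is optimal for (4), and all optima have the same totals by type as $b(0)$. Let $y=b(0.98)$ and $M=\sum_l1/m_l$. By (11), $M\ge cn$. By (12), $g(y)\le\zeta$.

As in Lemma 5, $d(y)\ge0.98\sqrt{2M}$ and
$$\|b^0-y\|^2\le\|y\|^2\le\sum_lP_l^2/m_l\le1.05M.$$
For $\Sigma_t\le M/(10\zeta)$, Lemma 3 gives $d(b^t)\ge(1.38-\sqrt{1.25})\sqrt M\ge\sqrt M/4$. ∎

### C.2 Proof of Theorem 5

By (5) and (6),
$$\frac{d_1(b^t)}n\le4n\sqrt{\frac{\log(m+1)}t}+\frac{2n\log(m+1)}{t\,\delta_S(n)}.$$
This gives the upper bound. For the lower bound, take the ring market of Theorem 2(1). We claim that, for a large enough constant $C_2$,
$$d_1(b^t)>n/4\qquad\text{whenever}\qquad C_2n^2\log(m+1)\le t\le n/(2\zeta).\tag{14}$$

By symmetry, copies of a type always receive the same bids. Let $\alpha_l$ and $\alpha_l'$ be the totals that buyers $l$ and $l+1$ spend on type $l$ at time $t$. In the product $\prod_l\alpha_l'/\alpha_l$, the prices and normalizing factors of each update cancel. The product therefore equals $G^t\ge e^{-n/2}$. So some $l_0$ has $\alpha_{l_0}'\ge0.6\,\alpha_{l_0}$.

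Let $Q$ be the total money off the ring, including unspent money, and let $E'$ be the left side of (13). By (6), $g(b^t)\le1/(C_2n)$. Off the ring, $w_{ij}\le\max\{\rho^2s_0/s_2,\,2\eta\}<1$. Thus (12) and (13) give $2Q+E'\le\eta$ when $C_2$ is large. With indices taken cyclically,
$$\sum_l|\alpha_l+\alpha_l'-P_l|\le Q+E',\qquad\sum_l|\alpha_l+\alpha_{l-1}'-1|=Q.$$
The two expressions inside the absolute values differ by $(\alpha_l'-\theta_l)-(\alpha_{l-1}'-\theta_{l-1})$. Hence the numbers $\alpha_l'-\theta_l$ are all within $\eta$ of each other.

Since $\alpha_{l_0}+\alpha_{l_0}'\ge0.97$, we have $\alpha_{l_0}'\ge0.36$. So $\alpha_l'-\theta_l\ge0.33$ for every $l$. In every equilibrium, buyer $l+1$ spends exactly $\theta_l$ on type $l$. This proves (14).

Fix $w$ with $1<w<\omega(S)$. For infinitely many $K$ we have $\zeta\le\rho K^{-w}$. For large such $K$, the interval in (14) contains $\lfloor n/(2\zeta)\rfloor$, so $R_S(CK)\ge cK^{1+w}$. Let $w\to\omega(S)$. ∎

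## D Leontief utilities

### D.1 Proof of Theorem 6

Arrange the goods in levels $0,\dots,k$, with four goods in each. For $1\le l\le k$, form a sign vector that equals

- $(+,+,+,-)$ on level $l$;
- $(-,-,-,-)$ on level $l+1$, if $l<k$;
- $(+,+,-,-)$ on every other level.

Take its four rotations, rotating within all levels simultaneously. For each of the resulting $4k$ vectors $\sigma$, create two buyers with requirements $(3\cdot\mathbf 1\pm\sigma)/2\in\{1,2\}^m$. Up to an additive constant, the objective (7) is
$$-\sum_\sigma\log\Big(1-\frac{\langle\sigma,p\rangle^2}{9n^2}\Big).$$
This is nonnegative, and it vanishes when $p$ is spread evenly over level $0$. So it equals $g(p)$, and the optimal prices are those orthogonal to every $\sigma$.

Let $L_l$ be the total price of level $l$. Summing over the four rotations shows that optimal prices satisfy $L_l=2L_{l+1}$ for $1\le l<k$, and $L_k=0$. Thus every optimum is supported on level $0$ and has norm at least $n/2$.

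Let $y$ be constant within levels, with $L_0=0$ and $L_l=n2^{-l}/(1-2^{-k})$ for $l\ge1$. It is orthogonal to every $\sigma$ except the four with $l=k$. For those, $\langle\sigma,y\rangle=L_k/2\le n2^{-k}$. Hence
$$g(y)\le-4\log(1-4^{-k}/9)\le4^{-k}.$$
We also have $\|p^0-y\|\le\|y\|\le n/2$. Since $y$ vanishes on level $0$,
$$d(y)\ge\sqrt{\|y\|^2+n^2/4}\ge\|y\|+n/5.$$
Lemma 3 gives $d(p^t)\ge n/5-\sqrt{2\cdot4^{-k}\Sigma_t}$. This is at least $n/10$ when $\Sigma_t\le4^kn^2/200$. ∎
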